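\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\indep}{\perp\!\!\!\perp}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Finite-Sample False Discovery Rate Control for Model-free Mediator Selection under Arbitrary Dependence and without Data Splitting}
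\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting mediators with knockoffs is difficult because the exposure--mediator statistics depend on one another and on the mediator--outcome statistics. The false discovery rate (FDR) guarantee of Wang et al.\ (2025) therefore requires weak dependence, data splitting and a number of mediators tending to infinity. We add a verification step to their procedure and remove all three requirements. The FDR is then controlled for every sample size, every dimension, any dependence among the mediators and any outcome model. Under weak dependence, when a positive fraction of the candidates is selected, verification discards a vanishing share of the selections and needs only slightly more than $\sqrt n$ held-out subjects. For score statistics, $n$ subjects give the limiting power that the split procedure obtains from $2n$. A second version, also valid in finite samples, asymptotically makes as many discoveries as any rule that controls the FDR for all independent $p$-values, up to arbitrarily small slack.

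\medskip
\noindent\textbf{Keywords}: FDR; high-dimensional mediators; knockoff; arbitrary dependence; union null hypothesis
\end{abstract}

\section{Introduction}

Imaging and omics studies record hundreds or thousands of intermediate measurements per subject, and investigators want a reproducible list of those that carry the effect of an exposure to an outcome. The Alzheimer's disease study analyzed by \citet{wang2025} is typical. It has 555 correlated imaging measures, 1097 patients, and little reason to trust a linear outcome model. A candidate is a mediator when it is associated with the exposure (path-a) and conditionally associated with the outcome (path-b), so each null hypothesis is a union of two.

Many FDR guarantees for this problem are asymptotic \citep{sampson2018,jdai2022,shi2026,xuchan2026}. Finite-sample guarantees have come at one of two prices. The adaptive procedures of \citet{bogomolov2018} and \citet{deng2024}, and the knockoff filters of \citet{li2022} and \citet{dai2023}, rely on independent null $p$-values or null signs. Other procedures tolerate dependence by using a stringent cut-off. \citet{dai2024} control the family-wise error rate on path-a, and the correction of \citet{by2001}, applied to the larger of the two $p$-values, costs a factor of order $\log p$ for $p$ candidates.

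The closest work is the Generalized Knockoff Mediator Selection (GKMS) procedure of \citet{wang2025}, which applies the knockoff filter to a combination of path-a and path-b statistics. Their Theorem~1 states FDR control as $p\to\infty$, with data splitting and weakly dependent path-a statistics. The obstacle to a finite-sample result is that path-a hypotheses are marginal. Each null statistic is symmetric, but its sign cannot be reversed with the other statistics held fixed. \citet{zhang2026} shows that the knockoff threshold can fail badly under such marginal symmetry, and gives repairs that need information on the joint law of the null signs.

Our strategy is to reverse a path-a statistic by changing \emph{subjects} instead of changing a column. We replace about $\sqrt n$ whole rows of the sample by held-out rows, chosen so that the evidence for the $j$th mediator and for its knockoff trade places. Whole rows carry the unknown dependence with them, so under the $j$th null the new sample has exactly the law of the old one. A selection is verified by rerunning the filter on the new sample.

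Several ingredients are borrowed. We account for errors one hypothesis at a time, as in the leave-one-out argument of \citet{barber2020} and in conditional calibration \citep{fithian2022,luo2022,lee2024}. Conditional calibration needs a known conditional law of the data under each null, which is not available for path-a. Our last step is the e-BH procedure \citep{wangramdas2022,ren2024} with the randomization of \citet{xuramdas2023} and \citet{jin2023}.

The paper makes the following contributions.
\begin{enumerate}
\item We prove finite-sample FDR control under arbitrary dependence, for arbitrary statistics, with or without data splitting (Theorem~\ref{thm:fdr}).
\item We show that verification is asymptotically lossless under weak dependence (Theorem~\ref{thm:keep}). For score statistics it halves the sample size of the evenly split procedure (Corollary~\ref{cor:half}).
\item We give a filter with the same guarantee that asymptotically matches every rule valid under full independence (Theorem~\ref{thm:opt}).
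\item We show that GKMS must be modified to obtain Theorem~\ref{thm:fdr}. Its FDR can approach one when boundedly many mediators are correlated, or when the data are not split (Proposition~\ref{prop:fail}).
\end{enumerate}

\section{Method}

\subsection{Model settings}

We observe $n$ independent copies of an exposure $X$, confounders $\V\in\R^d$, candidate mediators $\M\in\R^p$ and an outcome $Y$. Let
\[
\cH_a=\{j: M_j\indep X\mid \V\},\qquad
\cH_b=\{j: Y\indep M_j\mid \M_{-j},X,\V\},\qquad \cH=\cH_a\cup\cH_b .
\]
Given $q\in(0,1)$, we seek a selection $\hat S\subseteq[p]$ with
\[
\mathrm{FDR}=\E\left[\frac{|\hat S\cap\cH|}{|\hat S|\vee1}\right]\le q .
\]
The modified FDR (mFDR) has denominator $|\hat S|+1/q$ and is never larger.

A \emph{row} $O_i$ consists of the data of subject $i$ and any knockoffs or coins generated for that subject. The rows are i.i.d. We write $n=m+r$, call $D=(O_1,\dots,O_m,\omega)$ the \emph{working sample}, and call the last $r$ rows the \emph{reserve}. Here $\omega$ is independent of the rows and holds all other randomness used by the statistics. It includes independent uniform variables $U_j^a,U_j^b,U_j^0$ for $j\in[p]$. If the data are split, it also includes the separate path-b sample.

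\subsection{Preliminaries}

GKMS generates a knockoff $\tilde M^a_j$ of each $M_j$ given $\V$, and a knockoff vector $\tilde\M^b$ of $\M$ given $(X,\V)$. It computes importance measures $(Z_j^c,\tilde Z_j^c)$ on each path $c\in\{a,b\}$. These are combined into $\W\in\R^p$ by a one swap flip sign function (OSFF): exchanging $Z_j^c$ and $\tilde Z_j^c$ on either path reverses the sign of $W_j$ and changes nothing else. The standard choice is the product
\begin{equation}\label{eq:prod}
W_j=(Z_j^a-\tilde Z_j^a)(Z_j^b-\tilde Z_j^b).
\end{equation}
For $w\in\R^p$ and $t>0$, let $R_\pm(t)=\#\{j:\pm w_j\ge t\}$. At level $q'$, the Knockoff and Knockoff+ filters \citep{barber2015} select $\{j:w_j\ge t\}$ for the smallest $t$ with $R_-(t)\le q'R_+(t)$ and $1+R_-(t)\le q'R_+(t)$, respectively. Thresholds range over the nonzero $|w_j|$, and $\min\emptyset=\infty$.

We use two symmetries. The first concerns a single row.

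\begin{definition}[Score pair]
A score pair for candidate $j$ on path $c$ is a pair $(\psi_j^c,\tilde\psi_j^c)$ of functions of a row, with values in a finite set $\mathcal V\subset\R$, that is exchangeable whenever $j\in\cH_c$.
\end{definition}

Model-X knockoffs always supply score pairs. On path-a, evaluate any finite-valued function of $(X,\V,M_j)$ at $M_j$ and at $\tilde M_j^a$. On path-b, do the same with a function of $(X,\V,Y,M_j)$ and $\tilde M_j^b$. For a randomized exposure, the path-a pair may instead use a second draw of $X$ given $\V$. Nothing is assumed about the joint law of different pairs.

The second symmetry concerns $\W=\W(D)$. Writing $w^{[j]}$ for $w$ with its $j$th sign reversed, it reads
\begin{equation}\label{eq:flip}
\W^{[j]}\eqd\W\qquad\text{for every }j\in\cH_b .
\end{equation}

\begin{proposition}\label{prop:flip}
For any OSFF, property \eqref{eq:flip} holds in each of the following cases.
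\begin{enumerate}
\item[(i)] The two paths use independent samples and path-b uses Model-X knockoffs.
\item[(ii)] Both paths use the same sample, path-b uses Model-X knockoffs, and path-a is run on $\M^\circ$ in place of $\M$. Here a separate fair coin for each subject and each $j$ sets $M_j^\circ$ to $M_j$ or $\tilde M_j^b$. Moreover $(X,\V,\M^\circ)\eqd(X,\V,\M)$, so the path-a hypotheses and the joint law of the path-a statistics are unchanged.
\item[(iii)] Both paths use the same sample, $Y$ follows a Gaussian linear model, and path-b uses fixed-X knockoffs after projecting out $(1,X,\V)$. Here $m\ge2p+d+2$, the design has full rank, and no mediator is a function of the other covariates.
\end{enumerate}
\end{proposition}

Case (i) is the setting of Theorem~1 of \citet{wang2025}. The proof is in Web Appendix A.

We now define the operation on samples. Fix a score pair and drop its indices. Number the two-element subsets of $\mathcal V$ as $1,\dots,K$. If $\{\psi,\tilde\psi\}$ is subset $l$, give the row the \emph{label} $\xi=l\cdot\sign(\psi-\tilde\psi)$, and put $\xi=0$ if $\psi=\tilde\psi$. Under the null, $\xi\eqd-\xi$. Let $N_l$ count the working rows with label $l$, and call $N=(N_l)_{|l|\le K}$ the \emph{table}. Put
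\[
\Delta_l=N_l-N_{-l},\qquad Q=\frac1m\sum_{l=1}^K\Delta_l^2 ,
\]
so that $\E Q\le1$ under the null. Under the null and given the totals $N_l+N_{-l}$, the counts $N_1,\dots,N_K$ are independent $\mathrm{Binomial}(N_l+N_{-l},1/2)$ variables, and $U=U_j^c$ is an independent uniform. We call this the \emph{reference law} of $(N,U)$.

\begin{definition}[Move]\label{def:move}
A move $T$ first draws $(N',U')$ from $(N,U)$ by a Markov kernel that keeps the totals and leaves the reference law invariant. For each $l\ne0$ with $N'_l>N_l$, it then picks $N_l'-N_l$ working rows with label $-l$ uniformly at random, and overwrites them with the first $N_l'-N_l$ reserve rows with label $l$. It replaces $U$ by $U'$ and returns the new working sample $TD$. If the reserve has too few suitable rows, the move \emph{fails}, and every function evaluated at $TD$ is set to zero.
\end{definition}

The basic example is the \emph{transposition} $N'_l=N_{-l}$, $U'=U$. It transposes the joint frequency table of $(\psi,\tilde\psi)$. Every move starts from the original working sample and may use the whole reserve.

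\subsection{Mediator selection algorithm}\label{sec:alg}

Fix $\delta\in[0,q)$ and put $q'=q-\delta$. For $w\in\R^p$ define
\begin{equation}\label{eq:lambda}
\sigma(w)=\min\{t:R_-(t)\le q'(R_+(t)+1)\},\qquad
\lambda_j(w)=\frac{\one\{w_j\le-\sigma(w)\}}{R_+(\sigma(w))+1}.
\end{equation}
The \emph{verified GKMS} procedure has four steps.

\begin{itemize}
\item Step 1: \textbf{Preliminary selection.} Compute $\W=\W(D)$. Let $S$ be the output of the Knockoff or Knockoff+ filter at level $q'$.

\item Step 2: \textbf{Verification on path-b.} For $j\in S$, put $e_j^b=\lambda_j(\W^{[j]})$.

\item Step 3: \textbf{Verification on path-a.} For $j\in S$, let $T_j$ be the transposition for the $j$th path-a score pair. Recompute all statistics on $T_jD$ and put
\[
e_j^a=\lambda_j\big(\W(T_jD)\big)+\delta Q_j^a/p .
\]

\item Step 4: \textbf{Final selection.} Put $e_j=\min(e_j^a,e_j^b)$ for $j\in S$, and $e_j=0$ otherwise. Draw an independent uniform $U_*$ and report
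\begin{equation}\label{eq:final}
\hat S=\{j:\hat k e_j\ge U_*\},\qquad
\hat k=\max\big\{0\le k\le p:\#\{j:ke_j\ge U_*\}\ge k\big\}.
\end{equation}
\end{itemize}

The term $\delta Q_j^a/p$ protects strong path-a signals, whose tables are too unbalanced to transpose. The procedure needs one refit for each member of $S$. With split data, only the marginal path-a statistics are refitted.

\subsection{A filter with an optimized rejection region}\label{sec:grid}

With score pairs on both paths, moves can verify more general rejection regions. Choose a test statistic for each table. Let $P_j^c$ be its $p$-value under the reference law, with ties broken by $U_j^c$, so that $P_j^c$ is exactly uniform under that law. Fix $L\ge2$ and set
\[
z_j=(x_j,y_j)=(\lfloor LP_j^a\rfloor,\lfloor LP_j^b\rfloor)\in\mathbb Z_L^2 .
\]
Let $\hat F$ be the empirical distribution of the $z_j$. For $k\in\mathbb Z_L$, the \emph{shift} $T^a_{jk}$ is the move that draws $(N',U')$ from the reference law, conditioned on the new value of $x_j$ being $x_j+k$ modulo $L$. This kernel preserves the reference law because $x_j$ is uniform under it. The shift $T^b_{jk}$ does the same for $y_j$.

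A \emph{plan} is a pair of $L\times L$ arrays $(\phi,g)$, with $0\le\phi\le1$ and $0\le g\le L$, such that each row sum and each column sum of $g$ is at least that of $\phi$. The array $\phi$ is a randomized rejection region. The array $g$ specifies control cells whose counts estimate the false discoveries, as in \citet{storey2004} and \citet{deng2024}. Let $(\hat\phi,\hat g)$ be the unique plan that solves
\begin{equation}\label{eq:qp}
\text{maximize }\ \langle\phi,\hat F\rangle-\frac{\delta}{2L^4}\big(\|\phi\|_2^2+\|g\|_2^2\big)
\quad\text{subject to }\ \langle g,\hat F\rangle\le q'\langle\phi,\hat F\rangle ,
\end{equation}
where we take $\delta>0$. The penalty lies in $[0,\delta]$. Put $S=\{j:U_j^0<\hat\phi(z_j)\}$ and
\begin{equation}\label{eq:gridlambda}
\lambda^a_{jk}(D)=\frac{\hat g(z_j)}{p\langle\hat\phi,\hat F\rangle}\cdot
\frac{\one\{U_j^0<\hat\phi(x_j-k,y_j)\}}{\sum_x\hat\phi(x,y_j)},
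\end{equation}
with value zero if a denominator vanishes. Define $\lambda^b_{jk}$ by exchanging the roles of the two coordinates. The \emph{grid filter} applies Step 4 to
\[
e_j^c=\sum_{k\in\mathbb Z_L}\lambda^c_{jk}(T^c_{jk}D)+\delta Q_j^c/p,\qquad c\in\{a,b\}.
\]

\subsection{Theoretical results}

\begin{theorem}\label{thm:fdr}
Let $m,p\ge1$ and $r\ge0$, and let the rows be i.i.d.\ from any law.
\begin{enumerate}
\item[(a)] For any path-a score pairs and any statistic $\W$ satisfying \eqref{eq:flip}, verified GKMS has $\mathrm{mFDR}\le\mathrm{FDR}\le q$, with either filter in Step 1.
\item[(b)] For any score pairs on both paths, the grid filter has $\mathrm{mFDR}\le\mathrm{FDR}\le q$.
\end{enumerate}
\end{theorem}

Weak dependence and asymptotics enter only in the study of power. We consider a sequence of problems with $m,p\to\infty$ and with $q$, $\delta>0$, $\mathcal V$ and $L$ fixed.

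\begin{enumerate}
\item[(C1)] $r/\sqrt m\to\infty$. There is $\pi_0>0$ such that, for all but $o(p)$ of the score pairs used and every $l\ge1$, the labels $l$ and $-l$ either both have probability zero or both have probability at least $\pi_0$.
\item[(C2)] The counts for $\W$ satisfy $\sup_{t>0}|R_\pm(t)/p-G_\pm(t)|\to0$ in probability, where $G_\pm$ are deterministic and continuous on $[0,\infty)$. The point $t_*=\inf\{t\ge0:G_-(t)<q'G_+(t)\}$ is finite, and $G_->q'G_+$ on $[0,t_*)$.
\item[(C3)] For all $C,\eta>0$, only $o_P(p)$ indices $j$ have $Q_j^a\le C$, a successful move $T_j$, and $|W_j(T_jD)+W_j(D)|>\eta$.
\end{enumerate}

Condition (C2) is a weak dependence assumption. It asks for a law of large numbers and a well-defined limiting threshold. Condition (C3) concerns only the coordinate being reversed, and says nothing about how the other statistics respond.

\begin{theorem}\label{thm:keep}
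Under (C1)--(C3), verified GKMS satisfies $\hat S\subseteq S$, and
\[
|S|/p\to G_+(t_*)>0,\qquad |\hat S|/|S|\to1\qquad\text{in probability.}
\]
\end{theorem}

Suppose that the data are split, that $\W$ is the product \eqref{eq:prod}, and that $(Z_j^a,\tilde Z_j^a)$ is a function of the joint frequency table of $(\psi_j^a,\tilde\psi_j^a)$ whose two entries are exchanged by transposition. Marginal regressions on discrete or discretized data are of this kind. Then $W_j(T_jD)=-W_j(D)$ exactly, so (C3) holds for \emph{every} path-b statistic, including those from random forests and neural networks. Section~\ref{sec:score} verifies the conditions without splitting.

For the grid filter, the corresponding conditions are as follows.

\begin{enumerate}
\item[(C4)] The empirical law of $(P_j^a,P_j^b)$ converges weakly in probability to a density $f$ that is positive, continuous and nonincreasing in each argument on $(0,1]^2$.
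\item[(C5)] For all $C,\eta>0$ and $k$, only $o_P(p)$ indices have $Q_j^a\le C$ and a successful shift $T_{jk}^a$ that changes $P_j^b$ by more than $\eta$. The same holds with $a$ and $b$ exchanged.
\end{enumerate}

Our benchmark is an analyst who faces no dependence at all. Call a possibly randomized rule on $p$ pairs of $p$-values \emph{independence-valid at level $q_0$} if its FDR is at most $q_0$ whenever the $2p$ $p$-values are independent and those of true path nulls are uniform. The other laws are unrestricted. Run a sequence of such rules on i.i.d.\ pairs from $f$. Let $s^*(q_0)$ be the supremum of the constants to which the selected fraction can converge in probability. The rules may be tailored to $f$.

\begin{theorem}\label{thm:opt}
Assume (C1), (C4), and (C5) for each $L$. Let $q_0<q$ and $\varepsilon>0$. For every sufficiently small $\delta>0$, and then every sufficiently large $L$, the grid filter satisfies
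\[
\PP\big\{|\hat S|/p\ge s^*(q_0)-\varepsilon\big\}\to1 .
\]
\end{theorem}

The three theorems are proved in Web Appendix B.

\section{Examples}

\subsection{Score statistics on a single sample}\label{sec:score}

Let $\Psi_j=(\psi_j^a,\tilde\psi_j^a,\psi_j^b,\tilde\psi_j^b)$ and $\bar\Psi_j=m^{-1/2}\sum_{i\le m}\Psi_j(O_i)$. Take $(Z_j^a,\tilde Z_j^a,Z_j^b,\tilde Z_j^b)$ to be the absolute values of the coordinates of $\bar\Psi_j$, and use \eqref{eq:prod}. For the grid filter, use the test statistic $|\sum_i(\psi_j^c-\tilde\psi_j^c)(O_i)|$. Let $\gamma_j$ be the total variation distance between the law of $\Psi_j$ and the product of its path-a and path-b marginals.

\begin{proposition}\label{prop:score}
Suppose that $r/\sqrt m\to\infty$, $|\mathcal V|\ge2$, and
\begin{enumerate}
\item[(i)] all but $o(p)$ score pairs take each value in $\mathcal V^2$ with probability at least $\pi_0$;
\item[(ii)] $p^{-2}\sum_{j,k}\|\Cov(\Psi_j,\Psi_k)\|\to0$ and $p^{-1}\sum_j\gamma_j\to0$;
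\item[(iii)] the empirical law of $(\one\{j\notin\cH\},\E\bar\Psi_j,\Cov\Psi_j)$ converges weakly.
\end{enumerate}
Then (C1), the convergence in (C2), and (C3)--(C5) hold. The empirical law of $(\one\{j\notin\cH\},W_j)$ has the same limit as when the two paths use independent samples of size $m$ each.
\end{proposition}

\begin{corollary}\label{cor:half}
Assume also \eqref{eq:flip}, the conditions on $t_*$ in (C2), and $r=o(m)$. Then verified GKMS on $n=(1+o(1))m$ subjects finds the same positive limiting fraction of the true mediators as evenly split GKMS at level $q'$ on $2m$ subjects. This fraction is zero for any rule that requires $P_j^a\le a_p$ with $a_p\to0$.
\end{corollary}

The last statement covers a Bonferroni screen on path-a and the Benjamini--Yekutieli procedure on $P_j^a\vee P_j^b$.

\begin{example}\label{ex}
Let $X$ be a fair sign, with no confounders, and let $m=O(p)$. Let $\M=\boldsymbol\alpha X+\boldsymbol\epsilon$ and $\tilde\M^b=\boldsymbol\alpha X+\tilde{\boldsymbol\epsilon}$, where $\max_j|\alpha_j|=O(m^{-1/2})$. Here $(\boldsymbol\epsilon,\tilde{\boldsymbol\epsilon})$ is a centered Gaussian knockoff pair with unit variances, independent of $X$. It consists of independent blocks of boundedly many mediators, and the correlation of $\epsilon_j$ and $\tilde\epsilon_j$ is bounded away from $\pm1$. Let $\tilde\M^a$ be an independent copy of $\M$. The outcome model is arbitrary. For any $h=h(X,Y)\in\{\pm1\}$ with $\E(h\mid X)=0$, the scores
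\[
\Psi_j=\big(X\sign M_j^\circ,\ X\sign\tilde M_j^a,\ h\sign M_j,\ h\sign\tilde M_j^b\big)
\]
satisfy (i) and (ii), and every subsequence has a further subsequence satisfying (iii).
\end{example}

\subsection{Failure of the filter without verification}

\citet{zhang2026} gives several failures of the knockoff threshold for abstract dependent scores, including one driven by a block of positive scores. The following examples occur within GKMS itself, with exact knockoffs.

\begin{proposition}\label{prop:fail}
Consider GKMS with \eqref{eq:prod} and the Knockoff+ filter at any level $q\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $B$ such that, for each $p\ge B$, some Gaussian linear model has at most $B$ correlated mediators and gives the split procedure $\mathrm{FDR}\ge1-\varepsilon$ for all large $n$.
\item[(b)] Without splitting, there are a model with independent mediators and a choice of knockoff statistics for which $\mathrm{FDR}\to1$ as $p\to\infty$.
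\end{enumerate}
\end{proposition}

By part (a), the weak dependence in Theorem~1 of \citet{wang2025} must mean more than a law of large numbers. Their supermartingale lemma also assumes that the null signs are exchangeable.

\section{Discussions}

A small reserve of subjects turns the marginal symmetry of path-a into an invariance of the whole sample. This gives finite-sample FDR control for model-free mediator selection with no condition on the dependence and no data splitting.

Some limitations remain. Like GKMS, the procedures need exact symmetries, and Model-X knockoffs provide them only with knowledge of the covariate law. Case (iii) of Proposition~\ref{prop:flip} with a randomized exposure is a setting in which the law of the mediators can be entirely unknown. The output is randomized. The power results are asymptotic, concern weak dependence and a non-vanishing selected fraction, and were verified for discretized path-a statistics. Under strong correlation the FDR stays controlled, but verification may remove many selections. The benchmark in Theorem~\ref{thm:opt} counts discoveries, and it excludes methods whose validity rests on a model for the non-null $p$-values. We report no simulations, and the choice of $r$ and $\delta$ at moderate sample sizes remains to be studied.

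\begin{thebibliography}{99}\small

\bibitem[Barber and Cand\`es(2015)]{barber2015}
Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics} 43.

\bibitem[Barber et~al.(2020)]{barber2020}
Barber, R.~F., Cand\`es, E.~J. and Samworth, R.~J. (2020). Robust inference with knockoffs. \emph{Annals of Statistics} 48.

\bibitem[Benjamini and Yekutieli(2001)]{by2001}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics} 29.

\bibitem[Bogomolov and Heller(2018)]{bogomolov2018}
Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. \emph{Biometrika} 105.

\bibitem[Cand\`es et~al.(2018)]{candes2018}
Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{JRSS B} 80.

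\bibitem[Dai et~al.(2022)]{jdai2022}
Dai, J.~Y., Stanford, J.~L. and LeBlanc, M. (2022). A multiple-testing procedure for high-dimensional mediation hypotheses. \emph{JASA} 117.

\bibitem[Dai et~al.(2024)]{dai2024}
Dai, R., Li, R., Lee, S. and Liu, Y. (2024). Controlling false discovery rate for mediator selection in high-dimensional data. \emph{Biometrics} 80.

\bibitem[Dai and Zheng(2023)]{dai2023}
Dai, R. and Zheng, C. (2023). False discovery rate-controlled multiple testing for union null hypotheses: a knockoff-based approach. \emph{Biometrics} 79.

\bibitem[Deng et~al.(2024)]{deng2024}
Deng, L., He, K. and Zhang, X. (2024). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. \emph{Biometrics} 80.

\bibitem[Fithian and Lei(2022)]{fithian2022}
Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Annals of Statistics} 50.

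\bibitem[Jin and Cand\`es(2023)]{jin2023}
Jin, Y. and Cand\`es, E.~J. (2023). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

\bibitem[Lee and Ren(2024)]{lee2024}
Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

\bibitem[Li et~al.(2022)]{li2022}
Li, S., Sesia, M., Romano, Y., Cand\`es, E. and Sabatti, C. (2022). Searching for robust associations with a multi-environment knockoff filter. \emph{Biometrika} 109.

\bibitem[Luo et~al.(2022)]{luo2022}
Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.

\bibitem[Ren and Barber(2024)]{ren2024}
Ren, Z. and Barber, R.~F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{JRSS B} 86.

\bibitem[Sampson et~al.(2018)]{sampson2018}
Sampson, J.~N., Boca, S.~M., Moore, S.~C. and Heller, R. (2018). FWER and FDR control when testing multiple mediators. \emph{Bioinformatics} 34.

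\bibitem[Shi et~al.(2026)]{shi2026}
Shi, C., Chen, Z. and Wang, C.~D. (2026). Factor-adjusted multiple testing for high-dimensional individual mediation effects. arXiv:2602.16497.

\bibitem[Storey et~al.(2004)]{storey2004}
Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{JRSS B} 66.

\bibitem[Wang et~al.(2025)]{wang2025}
Wang, R., Dai, R., Wang, J., Soh, K.~M., Xu, Z., Azzam, M., Dai, H. and Zheng, C. (2025). Model-free high dimensional mediator selection with false discovery rate control. arXiv:2505.09105.

\bibitem[Wang and Ramdas(2022)]{wangramdas2022}
Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{JRSS B} 84.

\bibitem[Xu and Chan(2026)]{xuchan2026}
Xu, Y. and Chan, K.~C.~G. (2026). Two-stage adaptive testing of large-scale mediation hypotheses. arXiv:2607.17579.

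\bibitem[Xu and Ramdas(2023)]{xuramdas2023}
Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

\bibitem[Zhang(2026)]{zhang2026}
Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

\end{thebibliography}

\section*{Web Appendix A: The path-b symmetry}

Model-X knockoffs given $(X,\V)$ are defined by two properties. The law of $(X,\V,\M,\tilde\M^b)$ is unchanged when any set of mediators is swapped with its knockoffs, and $\tilde\M^b\indep Y\mid X,\V,\M$. By Lemma~3.2 of \citet{candes2018}, applied conditionally on $(X,\V)$, swapping an index $j\in\cH_b$ also preserves the law of $(X,\V,\M,\tilde\M^b,Y)$. As usual, path-b statistics are functions of these variables for which swapping $M_j$ and $\tilde M_j^b$ exchanges $Z_j^b$ and $\tilde Z_j^b$ and changes nothing else.

\begin{proof}[Proof of Proposition~\ref{prop:flip}]
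Fix $j\in\cH_b$. By the OSFF property, it suffices to show that exchanging $Z_j^b$ and $\tilde Z_j^b$ preserves the joint law of the statistics of both paths.

In case (i), this follows from the cited lemma and the independence of the samples.

In case (ii), swap $M_j$ with $\tilde M_j^b$ in every row and reverse the $j$th coin of every row. This preserves the joint law of the data and coins. It leaves $\M^\circ$ unchanged. Path-a uses only $(X,\V,\M^\circ)$ and independent randomness, so its statistics are unchanged, while $Z_j^b$ and $\tilde Z_j^b$ are exchanged. Conditioning on the coins and using swap invariance gives $(X,\V,\M^\circ)\eqd(X,\V,\M)$.

In case (iii), the coefficient of $M_j$ is zero. Condition on the design and all knockoffs, which fixes the path-a statistics. Fixed-X statistics depend only on the Gram matrix of the projected mediators and knockoffs, and on their inner products with the outcome. The Gram matrix is invariant under the swap. The inner products are Gaussian, with a mean and covariance that are invariant under the swap of an index with zero coefficient \citep{barber2015}.
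\end{proof}

\section*{Web Appendix B: Proofs}

\subsection*{B.1: Technical lemmas}

Fix a score pair. Let $\mu$ be the law of a row, let $\pi(l)=\mu(\xi=l)$, and let $\mu_l$ be the law of a row given $\xi=l$. Extend the reserve to an infinite i.i.d.\ sequence, and let $T^\infty$ be the move performed with this reserve. It agrees with $T$ whenever $T$ succeeds. If $\pi(l)$ and $\pi(-l)$ vanish together for each $l$, then $T^\infty$ almost surely succeeds. The successive reserve rows with label $l$ are i.i.d.\ from $\mu_l$, independently over $l$ and independently of $D$. Hence $T^\infty$ is a Markov kernel on working samples that depends on $\mu$ only through the $\mu_l$.

\begin{lemma}\label{lem:move}
If $\pi(l)=\pi(-l)$ for all $l$, then $T^\infty D\eqd D$. Consequently $\E H(TD)\le\E H(D)$ for every measurable $H\ge0$.
\end{lemma}

\begin{proof}
The part of $\omega$ other than $U$ is untouched and independent of everything involved, so we ignore it. The law of $D$ has a three-stage description:
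\begin{enumerate}
\item draw the totals, and draw $(N,U)$ from the reference law;
\item arrange the labels uniformly among the sequences with table $N$;
\item draw the rows independently, using $\mu_l$ at each position with label $l$.
\end{enumerate}
We check each stage for $T^\infty D$. The kernel keeps the totals and the reference law, so $(N',U')\eqd(N,U)$.

Given $(N,U,N',U')$, the old label sequence is uniform, and the rule for changing labels commutes in law with permutations of the positions. The new sequence is therefore exchangeable with table $N'$, and so it is uniform among such sequences.

Finally, condition also on the old sequence and the overwritten positions. These depend on the rows only through their labels. The retained and inserted rows are therefore independent, each with the law $\mu_l$ of its label.

The inequality follows from $H(TD)\le H(T^\infty D)$.
\end{proof}

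Part (a) of the next lemma is due to \citet{xuramdas2023} and \citet{jin2023}. We include the short proof.

\begin{lemma}\label{lem:final}
Let $e_1,\dots,e_p\ge0$ vanish outside $S$, and define $\hat S$ by \eqref{eq:final}.
\begin{enumerate}
\item[(a)] $\hat S\subseteq S$ and $\mathrm{FDR}\le\sum_{j\in\cH}\E e_j$.
\item[(b)] Suppose that $|S|/p\to s>0$ in probability. Suppose also that for each $\varepsilon\in(0,1)$, with probability tending to one, at least $(1-\varepsilon)sp$ indices have $e_j\ge(1-\varepsilon)/(sp)$. Then $|\hat S|/|S|\to1$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusion holds because $U_*>0$. Maximality of $\hat k$ gives $|\hat S|=\hat k$. Fix the $e_j$ and regard $\hat k$ as a function of $U_*=u$. It is nonincreasing, so $j$ is selected on an interval with endpoints $0$ and some $u_j$. For $u<u'<u_j$ we have $\hat k(u)\ge\hat k(u')\ge u'/e_j$, and hence $\hat k(u)\ge u_j/e_j$. Thus $\int_0^{u_j}du/\hat k(u)\le e_j$. Summing over $j\in\cH$ and taking expectations proves (a).

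On the event in (b), $U_*\le(1-\varepsilon)^2$ implies $\hat k\ge\lceil(1-\varepsilon)sp\rceil$. Since $\varepsilon$ is arbitrary, (b) follows.
\end{proof}

\begin{lemma}\label{lem:lambda}
For every $w$, $\sum_j\lambda_j(w)\le q'$. If $j$ belongs to the Knockoff+ selection $S_+$ for $w$, then $\lambda_j(w^{[j]})=1/|S_+|$.
\end{lemma}

\begin{proof}
The sum is $R_-(\sigma)/(R_+(\sigma)+1)\le q'$. For $t\le w_j$, reversing $w_j$ raises $R_-(t)$ by one and lowers $R_+(t)$ by one. For such $t$, the inequality defining $\sigma(w^{[j]})$ is the Knockoff+ inequality for $w$. So $\sigma(w^{[j]})$ is the Knockoff+ threshold of $w$, and the denominator in \eqref{eq:lambda} is $|S_+|$.
\end{proof}

The last lemma shows that typical properties of $D$ are inherited by the moved samples, even for non-null candidates.

\begin{lemma}\label{lem:transfer}
Assume (C1). For each $j$, let $T_j$ be a transposition or a shift for its score pair on a given path. Let $A_j$ be the number of rows to be overwritten. Let $\mathcal B$ be a sequence of sets with $\PP(D\in\mathcal B)\to0$. Then for every $C$, uniformly over the indices covered by (C1),
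\[
\E[A_j\one\{Q_j\le C\}]=O(\sqrt m),\qquad
\PP\{Q_j\le C\text{ and }(T_j\text{ fails or }T_jD\in\mathcal B)\}\to0 .
\]
In particular, the last event occurs for only $o_P(p)$ indices.
\end{lemma}

\begin{proof}
We have $A_j=\frac12\sum_{l=1}^K|\Delta_l'-\Delta_l|$. On $\{Q_j\le C\}$, $\sum_l\Delta_l^2\le Cm$. For a transposition, $\Delta'=-\Delta$. For a shift, $\Delta'$ is drawn from the reference law conditioned on an event of probability $1/L$, so $\E[\sum_l\Delta_l'^2\mid D]\le Lm$. This proves the first bound. With probability tending to one, the reserve has at least $r\pi_0/2$ rows with each possible nonzero label. Since $r/\sqrt m\to\infty$, Markov's inequality gives $\PP(Q_j\le C,\ T_j\text{ fails})\to0$.

Fix $u>2\sqrt C$ and let $\rho=\max_l|\pi(l)-\pi(-l)|$. If $\rho>u/\sqrt m$, some $\Delta_l$ has mean larger than $u\sqrt m$ in absolute value and variance at most $m$. Chebyshev's inequality then gives $\PP(Q_j\le C)\le4/u^2$.

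Suppose instead that $\rho\le u/\sqrt m$. Put
\[
\mu^0=\sum_l\tfrac12\{\pi(l)+\pi(-l)\}\mu_l ,
\]
and let $\PP_0$ be the law of $D$ when the rows are drawn from $\mu^0$. Both chi-square divergences between $\mu$ and $\mu^0$ are at most $K\rho^2/(2\pi_0)$. Hence both likelihood ratios between the laws of $D$ have second moment at most $\Lambda=\exp\{Ku^2/(2\pi_0)\}$. The law $\mu^0$ has symmetric labels and the same conditional laws $\mu_l$, so $T_j^\infty$ preserves $\PP_0$ by Lemma~\ref{lem:move}. Two applications of the Cauchy--Schwarz inequality give
\[
\PP(T_j^\infty D\in\mathcal B)\le\{\Lambda\,\PP_0(T_j^\infty D\in\mathcal B)\}^{1/2}
=\{\Lambda\,\PP_0(D\in\mathcal B)\}^{1/2}\le\Lambda^{3/4}\,\PP(D\in\mathcal B)^{1/4}.
\]
Take the limit along the sequence of problems, and then let $u\to\infty$.
\end{proof}

\subsection*{B.2: Proof of Theorem \ref{thm:fdr}}

\begin{proof}
(a) If $j\in\cH_b$, property \eqref{eq:flip} gives $\E e_j\le\E\lambda_j(\W^{[j]})=\E\lambda_j(\W)$. If $j\in\cH_a$, its path-a label is symmetric, and Lemma~\ref{lem:move} gives
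\[
\E e_j\le\E\lambda_j(\W(T_jD))+\delta\,\E Q_j^a/p\le\E\lambda_j(\W)+\delta/p .
\]
By Lemma~\ref{lem:lambda}, $\sum_{j\in\cH}\E e_j\le q'+\delta=q$. Apply Lemma~\ref{lem:final}(a).

(b) Let $\bar\lambda_j(D)$ be the first factor in \eqref{eq:gridlambda}. The constraint in \eqref{eq:qp} gives $\sum_j\bar\lambda_j\le q'$. The variable $U_j^0$ is independent of $z_1,\dots,z_p$ and of the plan. Integrating it out gives $\sum_k\E\lambda_{jk}^c(D)\le\E\bar\lambda_j(D)$ on both paths. For $j\in\cH_c$, Lemma~\ref{lem:move} applies to each shift $T_{jk}^c$, so $\E e_j\le\E\bar\lambda_j+\delta/p$. Sum over $j\in\cH$ and apply Lemma~\ref{lem:final}(a).
\end{proof}

\subsection*{B.3: Proof of Theorem \ref{thm:keep}}

\begin{proof}
Put $s=G_+(t_*)$. It is positive because $G_+$ is nonincreasing and is positive at some $t\ge t_*$. Fix $\varepsilon\in(0,1)$. By continuity, there are $t_1>t_*$ and $\eta>0$ with $G_-(t_1)<q'G_+(t_1)$ and $G_+(t_1+\eta)>(1-\varepsilon)s$. Let
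\[
\mathcal G=\big\{w:\ 1+R_-(t_1)\le q'R_+(t_1),\quad R_+(\sigma(w))+1\le(1+\varepsilon)sp\big\}.
\]

We claim that $\PP(\W\in\mathcal G)\to1$. The first inequality follows from (C2), and so does the second when $t_*=0$. When $t_*>0$, choose $t_0\in(0,t_*)$ with $G_+(t_0)<(1+\varepsilon)s$. The function $G_--q'G_+$ has a positive minimum on $[0,t_0]$. So $\sigma(\W)>t_0$ with probability tending to one, and the claim follows.

For $w\in\mathcal G$, the smallest magnitude $|w_j|\ge t_1$ satisfies the Knockoff+ inequality. Moreover $\sigma(w)$ is at most the Knockoff threshold, which is at most the Knockoff+ threshold. On $\{\W\in\mathcal G\}$ we therefore have
\begin{equation}\label{eq:sandwich}
\{j:W_j\ge t_1\}\subseteq S_+\subseteq S\subseteq\{j:W_j\ge\sigma(\W)\}.
\end{equation}
As $\varepsilon$ is arbitrary, $|S|/p\to s$. The same observation shows that
\begin{equation}\label{eq:good}
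w\in\mathcal G,\quad w_j\le-t_1\qquad\Longrightarrow\qquad\lambda_j(w)\ge\frac1{(1+\varepsilon)sp}.
\end{equation}

Work on $\{\W\in\mathcal G\}$ and consider the indices with $W_j\ge t_1+\eta$. Lemma~\ref{lem:lambda} gives $e_j^b=1/|S_+|\ge1/\{(1+\varepsilon)sp\}$ for all of them. Put $C=1/(\delta s)$. Those with $Q_j^a>C$ have $e_j^a\ge1/(sp)$.

For the others, apply (C3) and Lemma~\ref{lem:transfer} with $\mathcal B=\{D:\W(D)\notin\mathcal G\}$. Apart from $o_P(p)$ indices, the move succeeds, $\W(T_jD)\in\mathcal G$, and $W_j(T_jD)\le-t_1$. Then \eqref{eq:good} bounds $e_j^a$ from below.

Thus at least $pG_+(t_1+\eta)-o_P(p)$ indices have $e_j\ge(1-\varepsilon)/(sp)$. Lemma~\ref{lem:final}(b) completes the proof.
\end{proof}

\subsection*{B.4: Proof of Theorem \ref{thm:opt}}

\begin{proof}
We may assume $s^*(q_0)>\varepsilon$. Take independence-valid rules $S_p$ whose selected fraction converges to some $s_0>s^*(q_0)-\varepsilon/2$. Fix $\delta<\min(q-q_0,\varepsilon/4)$, so that $q'>q_0$. Let $F$ be the array of cell probabilities of $f$.

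\medskip\noindent\emph{Step 1: the rules yield a rejection region.}
Call $\nu(x,y)=u(x)+v(y)$ \emph{admissible} if $u,v\ge0$ and $\nu\le f$. Given such a $\nu$, assign types to the candidates independently:
\begin{itemize}
\item with probability $\int u$, a path-b null with $P^b$ uniform and $P^a$ fixed at a point drawn in proportion to $u$;
\item with probability $\int v$, a path-a null with $P^a$ uniform and $P^b$ fixed at a point drawn in proportion to $v$;
\item otherwise, a mediator with both $p$-values fixed at a point drawn in proportion to $f-\nu$.
\end{itemize}
Given the types and fixed points, the FDR is at most $q_0$. Unconditionally, the pairs are i.i.d.\ from $f$, and given all the pairs, candidate $j$ is null with probability $(\nu/f)(P_j^a,P_j^b)$.

Let $\phi_p(z)=p^{-1}\sum_j\PP\{j\in S_p\mid(P_j^a,P_j^b)=z\}$, which does not depend on $\nu$. Then $\int\phi_pf\to s_0$, and
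\[
\int\phi_p\,\nu=\frac{\E|S_p\cap\cH|}{p}\le q_0s_0+\E\big||S_p|/p-s_0\big| .
\]
For any $\eta>0$, one sufficiently large $p$ thus gives a function $0\le\phi\le1$ with
\[
\int\phi f\ge s_0-\eta,\qquad \int\phi\,\nu\le q_0s_0+\eta\quad\text{for all admissible }\nu .
\]

\medskip\noindent\emph{Step 2: the region yields a plan.}
Let $f_L$ and $\phi_L$ be the averages of $f$ and $\phi$ over the grid cells. Choose $a>0$ so that each of the strips $\{x\le2a\}$ and $\{y\le2a\}$ has $f$-mass at most $\eta$. For large $L$ we have $1/L<a$ and $\|f_L-f\|_1\le\eta$. By positivity and continuity, we also have $(1-\eta)f_L\le f$ on $[a,1]^2$.

Let $\nu=u+v\le f_L$, where $u,v\ge0$ are step functions on the grid. Put
\[
\nu'=(1-\eta)\big[u(x)\one\{x\ge a\}+v(y)\one\{y\ge a\}\big].
\]
Then $\nu'\le f$ on $[a,1]^2$. For $x\ge a>y$, monotonicity gives $\nu'(x,y)\le f(x,a)\le f(x,y)$, and the other strip is symmetric. So $\nu'$ is admissible. Also $\int(\nu-\nu')\le3\eta$. Therefore
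\[
\int\phi_L\,\nu=\int\phi\,\nu\le q_0s_0+4\eta,\qquad
\langle\phi_L,F\rangle=\int\phi f_L\ge s_0-2\eta .
\]
Linear programming duality gives
\[
\max_{\substack{u,v\ge0\\ u(x)+v(y)\le F(x,y)}}\ \sum_{x,y}\phi_L(x,y)\{u(x)+v(y)\}=\min_g\,\langle g,F\rangle ,
\]
where $g\ge0$ ranges over arrays whose row and column sums are at least those of $\phi_L$. Truncating the entries of $g$ at $L$ preserves these constraints. Taking $\eta$ small, we obtain for all large $L$ a plan with
\begin{equation}\label{eq:slater}
\langle g,F\rangle\le q_0s_0+4\eta<q'\langle\phi_L,F\rangle,\qquad\langle\phi_L,F\rangle\ge s_0-\varepsilon/4 .
\end{equation}

\medskip\noindent\emph{Step 3: the fitted plan converges.}
Let $(\phi_*,g_*)$ solve \eqref{eq:qp} with $F$ in place of $\hat F$. The solution is continuous at $F$. Indeed, any limit point of solutions along $F_k\to F$ is feasible for $F$. Mixing $(\phi_*,g_*)$ with the plan in \eqref{eq:slater} gives arbitrarily close plans that are strictly feasible for $F$, and hence feasible for $F_k$ eventually. The limit point is therefore optimal, and it equals $(\phi_*,g_*)$ by strict concavity.

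By (C4), $(\hat F,\hat\phi,\hat g)\to(F,\phi_*,g_*)$ in probability. The $U_j^0$ are independent of the cells, so $|S|/p\to s:=\langle\phi_*,F\rangle$. Since the penalty lies in $[0,\delta]$,
\[
s\ge s_0-\varepsilon/4-\delta>s^*(q_0)-\varepsilon>0 .
\]

\medskip\noindent\emph{Step 4: verification keeps almost all of $S$.}
Fix $\zeta>0$. Let $\mathcal B$ be the set of samples for which some entry of $(\hat F,\hat\phi,\hat g)$ is more than $\zeta$ from its limit, and work on $\{D\notin\mathcal B\}$. At least $(s-\zeta)p-o_P(p)$ indices have $U_j^0<\phi_*(z_j)-\zeta$, and all of them lie in $S$. Those with $Q_j^a>1/(\delta s)$ have $e_j^a\ge1/(sp)$.

For the others, use Lemma~\ref{lem:transfer}, condition (C5), and the fact that $f$ gives no mass to grid lines. Apart from $o_P(p)$ indices, every shift $T_{jk}^a$ succeeds, lands outside $\mathcal B$, and moves $z_j$ to $(x_j+k,y_j)$. The indicator in $\lambda^a_{jk}(T^a_{jk}D)$ then equals one for each $k$, so
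\[
e_j^a\ge\frac{\sum_xg_*(x,y_j)-L\zeta}{p\{s+O(\zeta)\}\{\sum_x\phi_*(x,y_j)+L\zeta\}}\ge\frac{1-O(\zeta)}{sp}.
\]
The last inequality uses the definition of a plan, and the fact that $\sum_x\phi_*(x,y_j)$ is at least the smallest positive entry of $\phi_*$. Path-b is symmetric. Since $\zeta$ is arbitrary, Lemma~\ref{lem:final}(b) gives $|\hat S|/p\to s$.
\end{proof}

\subsection*{B.5: Proofs for Section \ref{sec:score}}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Condition (C1) is immediate from (i).

Let $H$ be a smooth, compactly supported function on $\R^4$. The scores are bounded. By Lindeberg's replacement argument, replacing $(\bar\Psi_j,\bar\Psi_k)$ by a Gaussian vector with the same mean and covariance changes $\E H(\bar\Psi_j)$ and $\E[H(\bar\Psi_j)H(\bar\Psi_k)]$ by $O(m^{-1/2})$, uniformly in $j$ and $k$. The Gaussian covariance identity then gives
\[
|\Cov\{H(\bar\Psi_j),H(\bar\Psi_k)\}|\le\|\nabla H\|_\infty^2\,\|\Cov(\Psi_j,\Psi_k)\|+O(m^{-1/2}).
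\]
By (ii), (iii) and Chebyshev's inequality, the empirical law of $(\one\{j\notin\cH\},\bar\Psi_j)$ converges weakly in probability to the corresponding Gaussian mixture.

The covariance between the path-a and path-b halves of $\Psi_j$ is $O(\gamma_j)$, so the limiting covariances are block diagonal. By (i), their blocks are nonsingular. Pairing the rows of two independent samples sets these cross-covariances to zero and gives the same limit. Under this limit the product \eqref{eq:prod} has a continuous law. This proves the convergence in (C2) and the last assertion.

Let $\hat v_{jc}^2=m^{-1}\sum_i(\psi_j^c-\tilde\psi_j^c)^2(O_i)$. It concentrates around its mean, which is bounded below by (i). The Berry--Esseen theorem for the reference law gives
\begin{equation}\label{eq:BE}
P_j^c=2\Phi\Big(-\frac{|\sum_i(\psi_j^c-\tilde\psi_j^c)(O_i)|}{\sqrt m\,\hat v_{jc}}\Big)+O\Big(\frac1{\sqrt m\,\hat v_{jc}}\Big).
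\end{equation}
The limiting density of the pairs is thus a mixture of products $f_\theta(x)f_{\theta'}(y)$. Here $f_\theta(x)=e^{-\theta^2/2}\cosh(\theta z)$ with $z=\Phi^{-1}(1-x/2)$. Each $f_\theta$ is positive, continuous and nonincreasing, and is at most $e^{z^2/2}$. Dominated convergence gives (C4).

Now consider a path-a move that overwrites $A_j$ rows. Condition on the $j$th path-a labels of all rows and on the random choices of the move. The removed and inserted rows are then independent, with the laws $\mu_l$ of their labels. Under each $\mu_l$, the mean of $(\psi_j^b,\tilde\psi_j^b)$ is within $O(\gamma_j/\pi_0)$ of its overall mean. So the path-b half of $\bar\Psi_j$ changes by
\[
O\big\{(A_j\gamma_j+A_j^{1/2})/\sqrt m\big\}
\]
in conditional $L^1$ norm, and $\hat v_{jb}^2$ changes by $O(A_j/m)$. By Lemma~\ref{lem:transfer}, the expected changes on $\{Q_j^a\le C\}$ are $O(\gamma_j+m^{-1/4})$. Their average over $j$ tends to zero. The same argument applies with the paths exchanged, and \eqref{eq:BE} gives (C5).

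A transposition exchanges $Z_j^a$ and $\tilde Z_j^a$ exactly. Hence $|W_j(T_jD)+W_j(D)|$ equals $|Z_j^a-\tilde Z_j^a|$ times the absolute change in $Z_j^b-\tilde Z_j^b$. The empirical law of the first factor is tight, which gives (C3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
By \eqref{eq:sandwich}, the split and unsplit preliminary selections each differ from their own set $\{j:W_j>t_*\}$ in $o_P(p)$ elements. By Theorem~\ref{thm:keep}, the same holds for $\hat S$. Proposition~\ref{prop:score} then gives equal limits for the numbers of true discoveries divided by $p$. By Theorem~\ref{thm:fdr}, this limit is at least $(1-q)G_+(t_*)>0$. By (C4), only $o_P(p)$ indices have $P_j^a\le a_p$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex}]
Setting $\boldsymbol\alpha=0$ inside the signs changes each score with probability $O(m^{-1/2})$. This changes $\E\bar\Psi_j$ by $O(1)$ and does not affect (i) or (ii), so we make this simplification.

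Let $\chi_B$ collect the Gaussian noises and coins of block $B$, including the noise of $\tilde\M^a$. The $\chi_B$ and $X$ are independent. Since $\E(h\mid X)=0$, the projections $\E(h\mid X,\chi_B)$ are orthogonal, and their squared norms sum to at most one. For all but $o(p)$ blocks, the law of $(h,X,\chi_B)$ is therefore within $o(1)$ in total variation of one in which $h$ is an independent fair sign.

Under the latter law, the path-a scores are two independent fair signs and are independent of the path-b scores. The path-b scores take all four values with probabilities bounded below. This gives (i) and $p^{-1}\sum_j\gamma_j\to0$.

Scores of the same type from different blocks are orthonormal in $L^2$. Bessel's inequality gives $\sum_k\|\E(G\Psi_k)\|^2=O(\E G^2)$ for any random variable $G$. Taking $G$ to be a centered score proves the rest of (ii). Taking $G=1$ gives $p^{-1}\sum_k\|\E\bar\Psi_k\|^2=O(m/p)=O(1)$, so the empirical laws in (iii) are tight.
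\end{proof}

\subsection*{B.6: Proof of Proposition \ref{prop:fail}}

\begin{proof}
In both parts there are no confounders, $X$ is a fair sign independent of $\M\sim N(0,\Sigma)$, and $\tilde\M^a$ is an independent copy of $\M$. All candidates are null, so the FDR is the probability of selecting anything.

(a) Form $J$ independent blocks with unit variances, equicorrelation $\varrho<1$ and sizes
\[
\kappa_g=\Big\lceil\big(1+\textstyle\sum_{g'<g}\kappa_{g'}\big)/q\Big\rceil,\qquad g=1,\dots,J.
\]
Let $B=\sum_g\kappa_g$, and let the remaining mediators be independent standard normals. Let $Y=\M^\top\boldsymbol\beta+N(0,1)$, with $\beta_j=\vartheta^g>0$ in block $g$ and $\beta_j=0$ elsewhere. Use an even split, Gaussian path-b knockoffs with nonsingular joint covariance, and absolute least squares coefficients on both paths. As $n\to\infty$, $\sqrt{n/2}\,\W$ converges in law to $(\beta_j(|G_j|-|G_j'|))_j$, where $G$ and $G'$ are independent $N(0,\Sigma)$ vectors.

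Let $\mathcal E$ be the open cone of vectors such that, for some $g$, all entries of block $g$ are positive and exceed the absolute values of all entries outside blocks $1,\dots,g$. On $\mathcal E$, the smallest entry $t$ of that block has $R_+(t)\ge\kappa_g$ and $R_-(t)\le\sum_{g'<g}\kappa_{g'}$. So the filter makes a selection.

At $\varrho=1$ the limiting vector is constant on blocks, with independent fair signs. Its probability of lying in $\mathcal E$ tends to $1-2^{-J}$ as $\vartheta\to0$. Choose $J$ large, then $\vartheta$ small, then $\varrho$ near one, and finally $n$ large. The portmanteau theorem gives $\mathrm{FDR}\ge1-\varepsilon$.

(b) Let $\Sigma=I$ and $Y=X$, and let $\tilde\M^b$ be another independent copy of $\M$. Use $Z_j^a=n^{-1/2}|\sum_iX_iM_{ij}|$ and $Z_j^b=n^{-1/2}|\sum_iY_iM_{ij}|$, and likewise for the knockoffs. The $W_j$ are then i.i.d.\ copies of $(|G|-|G'|)(|G|-|G''|)$, where $G,G',G''$ are independent standard normals.

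If $W_j\le-t$, then $|G|$ lies between $|G'|$ and $|G''|$, which forces $\max(|G'|,|G''|)\ge2\sqrt t$. Hence
\[
\PP(W_j\le-t)\le4e^{-2t},\qquad
\PP(W_j\ge t)\ge\PP(|G|\le1)^2\,\PP(|G|\ge1+\sqrt t)=e^{-t/2+O(\sqrt t)} .
\]
Fix $t$ so large that $\PP(W_j\le-t)<q\,\PP(W_j\ge t)$. By the law of large numbers, the Knockoff+ inequality holds at $t$ with probability tending to one.
\end{proof}

\end{document}
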